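\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bT}{\mathbf{T}}

\begin{document}
\title{\bf Time-Invariant Boundary Control of Heat Equations with Unknown Space and Time Dependent Coefficient, and the Critical Gevrey Radius for the Rod}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the heat equation with a reaction coefficient $a(x,t)$ of which nothing is known except the bounds $|\partial_t^k a|\le M(2k)!\,R^{-2k}$, $k\ge0$. We look for one finite-dimensional, linear, time-invariant controller which acts and measures only on the boundary and stabilizes all these equations. For a rod of unit length, actuated at one end and measured at the other, the critical radius is $1/\sqrt8$, for both Dirichlet and Neumann conditions. If $R>1/\sqrt8$, such a controller exists for every $M$ and every decay rate. If $R<1/\sqrt8$ and $M$ is large, none exists. For Dirichlet conditions the existence part holds on smooth bounded domains of any dimension. There the actuators lie on the part of the boundary facing an exterior point and the sensors on the part facing away, or conversely, and $R$ must exceed $d/\sqrt8$, where $d$ is the depth of the domain seen from that point. In particular, a coefficient that is uniformly analytic in time need not be known or identified, however large and fast it is, once its analytic bounds are given.
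\end{abstract}

\section{Introduction}

We consider the boundary stabilization of the heat equation
\begin{equation}\label{gene}
u_t(x,t)=u_{xx}(x,t)+a(x,t)u(x,t)\quad\text{in }(0,1)
\end{equation}
and of its analogue in several dimensions. The last term describes heat produced at a rate that changes with place and time. Liu \cite{liu} stabilized \eqref{gene} for $a=a(x)$ by a Volterra transformation, and Smyshlyaev and Krstic \cite{sk} treated $a=a(t)$. Jia \cite{jia} used the kernels of Colton \cite{col} to reach coefficients that are continuous in $x$ and analytic in $t$. That paper ends by suggesting that analyticity is not necessary and by asking about coefficients $a(x,t,u)$. Time dependent kernels were studied further, in analytic and Gevrey classes, in \cite{vtc,mk}; for a merely smooth coefficient they may fail to exist \cite{kan}. See \cite{survey} for a survey.

In these designs the gain is computed from $a$ and all its time derivatives, which one can hardly expect to know. The available alternatives restrict the coefficient. Gain scheduling \cite{kek} needs the values of $a$ and slow variation. The time independent kernels of \cite{czz} need $a=c_1(x)+c_2(t)$ with $c_1$ known. The small-gain design of \cite{kk} tolerates an uncertain term of limited size. The adaptive laws of \cite{adapt} treat unknown coefficients that do not depend on time.

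We show that it is enough to know how regular $a$ is in time, and for the rod we find how much regularity is needed. Let $\cG(M,R)$ be the set of real measurable $a(x,t)$, smooth in $t$, with
\begin{equation}\label{class}
|\partial_t^k a(x,t)|\le M\,\frac{(2k)!}{R^{2k}}\qquad\text{for all }x,\ t>0,\ k\ge0 .
\end{equation}
No regularity in $x$ is assumed. A family with uniform bounds $|\partial_t^ka|\le C^{k+1}(k!)^\sigma$, $\sigma<2$, lies in $\cG(M,R)$ for every $R$ and a suitable $M$. The analytic case is $\sigma=1$. By a \emph{controller} we always mean a finite-dimensional, linear, time-invariant, strictly proper system driven by boundary measurements. For the unit rod, actuated at one end and measured at the other, we prove:
\begin{itemize}
\item if $R>1/\sqrt8$, then for every $M$ and every rate, one controller stabilizes all of $\cG(M,R)$ at that rate;
\item if $R<1/\sqrt8$ and $M$ is large, then no controller stabilizes all of $\cG(M,R)$.
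\end{itemize}
Thus the threshold lies inside the Gevrey class of order two. We do not decide the case $R=1/\sqrt8$. For Dirichlet conditions, Theorem~\ref{main} extends the first statement to smooth bounded domains, with a geometric condition on the actuators and sensors and a radius proportional to the depth of the domain.

Several tools are borrowed. The splitting of the boundary and the idea of limiting Carleman weights come from the Calder\'on problem with partial data \cite{bu,ksu}. Lemma~\ref{ideal} is a relative of the Green operators of Nachman and Street \cite{ns}, and its variational proof follows Fursikov and Imanuvilov \cite{fi}. The new point there is to make the construction holomorphic in the Laplace variable, which turns it into a feedback law. Approximating an ideal inverse through a low-pass filter goes back to Zames \cite{zames}. Our converse combines Bode's sensitivity integral, in the form of \cite{fl}, with Hill's method for periodic coefficients. A sharp Gevrey radius also appears, for the different problem of output tracking, in Davron and Lissy \cite{dl}.

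Section~\ref{dir} constructs the controller for Dirichlet conditions. Section~\ref{crit} proves the converse for the rod, Section~\ref{neum} treats Neumann conditions, and Section~\ref{rem} contains remarks, including one on $a(x,t,u)$.

We write $\|\cdot\|$ for $L^2$ norms and the corresponding operator norms, and $\C_+=\{\Re s\ge0\}$. Holomorphic on $\C_+$ means holomorphic in a neighborhood of it. An operator function $Q$ is \emph{real} if $Q(\bar s)\bar f=\overline{Q(s)f}$. Powers are principal values.

\section{Dirichlet Boundary Conditions}\label{dir}

Let $\Omega\subset\R^n$, $n\ge1$, be a bounded domain with smooth boundary and outer normal $\nu$. Choose any point outside $\overline\Omega$ and take it as the origin. Put $r=|x|$, let $r_0,r_1$ be the minimum and maximum of $r$ on $\overline\Omega$, and set
\[
d=r_1-r_0,\qquad \Gamma_\pm=\{x\in\partial\Omega:\ \pm\,x\cdot\nu>0\}.
\]
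A controller consists of a real $N\times N$ matrix $A$ and smooth functions $g,h:\partial\Omega\to\R^N$, the shapes of the actuators and of the heat flux sensors. The controlled system is
\begin{equation}\label{loop}
\left\{\begin{array}{ll}
u_t=\Delta u+a(x,t)u&\text{in }\Omega,\\[2pt]
u=g(x)\cdot z(t)&\text{on }\partial\Omega,\\[2pt]
\dot z=Az+\int_{\partial\Omega}h\,\partial_\nu u .
\end{array}\right.
\end{equation}
On $L^2(\Omega)\times\C^N$ define $\cA(u,z)=(\Delta u,\,Az+\int h\,\partial_\nu u)$ for $u\in H^2$ with $u|_{\partial\Omega}=g\cdot z$. Extend $g$ smoothly to $\overline\Omega$. In the variables $(u-g\cdot z,z)$, the operator $\cA$ is the Dirichlet Laplacian in the first component plus a perturbation of relative bound zero, because $\|\partial_\nu v\|\le\eta\|v\|_{H^2}+C_\eta\|v\|$ for every $\eta>0$. Hence $\cA$ has compact resolvent and generates an analytic semigroup \cite[Section 3.2]{pazy}. For bounded measurable $a$, system \eqref{loop} therefore has a unique mild solution,
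\begin{equation}\label{mild}
(u,z)(t)=e^{t\cA}(u^0,z^0)+\int_0^te^{(t-t')\cA}\big(a(t')u(t'),0\big)\,dt'.
\end{equation}

\begin{theorem}\label{main}
Let $R>d/\sqrt8$ and $M,\lambda>0$. There are a controller with $g$ supported in $\Gamma_+$ and $h$ supported in $\Gamma_-$, and constants $C,\varepsilon>0$, with the following property. If $a\in\cG(M,R)$, or more generally if $a$ is within $\varepsilon$ of an element of $\cG(M,R)$ in $L^\infty$, then every solution of \eqref{loop} satisfies
\begin{equation}\label{decay}
\|u(t)\|+|z(t)|\le Ce^{-\lambda t}\big(\|u^0\|+|z^0|\big),\qquad t\ge0 .
\end{equation}
The same estimate holds with $H^1$ norms if $u^0\in H^1$ and $u^0|_{\partial\Omega}=g\cdot z^0$. The theorem also holds with $\Gamma_+$ and $\Gamma_-$ exchanged.
\end{theorem}

The idea is to treat $f=au$ as a disturbance and to make the closed-loop map $f\mapsto u$ small in a norm in which multiplication by $a$ stays bounded.

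For $s\in\C_+$ let $G(s)$ be the inverse of $s-\Delta$ on $\cD=H^2\cap H_0^1$. Define the flux operator $F(s):L^2(\Omega)\to L^2(\Gamma_-)$ and the Poisson operator $D(s):L^2(\Gamma_+)\to L^2(\Omega)$ by
\[
Ff=\partial_\nu(Gf)|_{\Gamma_-},\qquad \int_\Omega(DU)f=-\int_{\Gamma_+}U\,\partial_\nu(Gf).
\]
Since $G(s):L^2\to H^2$ is uniformly bounded, $F$ and $D$ are compact, holomorphic and uniformly bounded on $\C_+$. A controller can subtract its own contribution from the measured flux and so recover $Ff$. If it then applies the boundary value $U=QFf$, the closed-loop map is $G+DQF$. We have to choose $Q$, and it must be holomorphic on $\C_+$.

For a large parameter $\rho$ and $s\in\C_+$, put $\tau=(|s|+\rho^2)^{1/2}$, $r_*=(r_0+r_1)/2$ and
\[
m(r,s)=(sr^2+\rho^2)^{1/2},\qquad \phi(r,s)=\int_{r_*}^r m(r',s)\frac{dr'}{r'},\qquad E_\pm=m^{-1/2}e^{\pm\phi}.
\]
Then $|\arg m|\le\pi/4$ and $c\tau\le|m|\le C\tau$. Here and in the first two lemmas, $c$ and $C$ depend only on $\Omega$ and the origin. We use the norm $\|f\|_s=\|e^{-\phi(\cdot,s)}f\|$. On $\cD$ define
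\[
L_\pm v=r^2E_\pm^{-1}(s-\Delta)(E_\pm v),\qquad L_0=-r^2\Delta-\rho^2,\qquad X=x\cdot\nabla+\tfrac{n-2}2,
\]
\[
[v]^2=\tau^{-1}\|L_0v\|^2+\tau\|Xv\|^2+\int_{\partial\Omega}|x\cdot\nu||\partial_\nu v|^2,
\]
\[
\cB_\pm(v,w)=\int_\Omega\frac{L_\pm v\,L_\pm w}{mr^2}+4\int_{\Gamma_\mp}|x\cdot\nu|\,\partial_\nu v\,\partial_\nu w .
\]
These forms contain no complex conjugates, so they are holomorphic in $s$. They are nevertheless coercive.

\begin{lemma}\label{coer}
There is $\rho_0$ such that for $\rho\ge\rho_0$, $s\in\C_+$ and $v\in\cD$,
\[
\|v\|\le\tau^{-1/2}[v],\qquad \|L_\pm v\|\le C\tau^{1/2}[v],\qquad \Re\cB_\pm(v,\bar v)\ge c[v]^2 .
\]
\end{lemma}

\begin{proof}
Let $\beta=sr^2/m^2$. Then $|\beta|\le1$, $r\partial_rm=\beta m$ and $r\partial_r\beta=2\beta(1-\beta)$. With $q=r\partial_rE_\pm/E_\pm=\pm m-\beta/2$ we have
\[
r^2E_\pm^{-1}\Delta(E_\pm v)=r^2\Delta v+2qXv+(r\partial_rq+q^2)v,
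\]
and $r\partial_rq+q^2=m^2+\beta^2/4-\beta(1-\beta)$. Hence, pointwise,
\begin{equation}\label{conj}
L_\pm v=L_0v\mp2mXv+O(|Xv|+|v|).
\end{equation}
Integration by parts gives
\[
\Re\int_\Omega v\,\overline{Xv}=-\|v\|^2,\qquad \Re\int_\Omega r^{-2}v\,\overline{Xv}=0,
\]
and Rellich's identity $2\Re\int_\Omega\Delta v\,\overline{Xv}=\int_{\partial\Omega}(x\cdot\nu)|\partial_\nu v|^2$. The first identity yields $\|v\|\le\|Xv\|$. With \eqref{conj}, this proves the first two inequalities.

Since $L_0$ and $X$ have real coefficients,
\[
\frac{(L_0v\mp2mXv)(L_0\bar v\mp2mX\bar v)}{m}=\frac{|L_0v|^2}{m}+4m|Xv|^2\mp4\Re\big(L_0v\,\overline{Xv}\big).
\]
Divide by $r^2$ and integrate. As $|\arg m|\le\pi/4$, the first two terms have real part at least $c(\tau^{-1}\|L_0v\|^2+\tau\|Xv\|^2)$. By the other two identities, the third term gives $\pm2\int_{\partial\Omega}(x\cdot\nu)|\partial_\nu v|^2$. Adding the boundary term of $\cB_\pm$ turns this into $2\int_{\partial\Omega}|x\cdot\nu||\partial_\nu v|^2$. The remainder in \eqref{conj} contributes at most $C\tau^{-1}[v]^2$, which is absorbed for large $\rho$.
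\end{proof}

\begin{lemma}\label{ideal}
For $\rho\ge\rho_0$ there is a real holomorphic function $Q_0(s):L^2(\Gamma_-)\to L^2(\Gamma_+)$ on $\C_+$, with $\|Q_0(s)\|\le Ce^{C\tau}$, such that $K_0=G+DQ_0F$ satisfies
\[
\|K_0(s)f\|_s\le C_0\rho^{-1}\|f\|_s ,
\]
where $C_0$ is independent of $\rho$ and $s$.
\end{lemma}

\begin{proof}
For fixed $s$ and $\rho$, the norm $[\cdot]$ is equivalent to the $H^2$ norm on $\cD$. By Lemma~\ref{coer} and the Lax--Milgram theorem, $\cB_\pm$ define isomorphisms of $\cD$ onto its dual. They are real and holomorphic in $s$, and so are their inverses.

\emph{Estimating the source.} Given $y\in L^2(\Gamma_-)$, let $v_1\in\cD$ solve
\[
\cB_+(v_1,w)=4\int_{\Gamma_-}|x\cdot\nu|E_+^{-1}y\,\partial_\nu w\qquad(w\in\cD),
\]
and put $f_1=(s-\Delta)(E_+v_1)$. Suppose $y=Ff$, and let $v=E_+^{-1}Gf$. The boundary terms cancel, so
\[
\cB_+(v-v_1,w)=\int_\Omega m^{-1}E_+^{-1}f\,L_+w .
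\]
Thus $[v-v_1]\le C\tau^{-1/2}\|E_+^{-1}f\|$. Now $G(f-f_1)=E_+(v-v_1)$ and $f-f_1=r^{-2}E_+L_+(v-v_1)$. Since $|m|$ is comparable to $\tau$, Lemma~\ref{coer} gives
\begin{equation}\label{obs}
\|G(f-f_1)\|_s\le C\tau^{-1}\|f\|_s,\qquad \|f_1\|_s\le C\|f\|_s .
\end{equation}

\emph{Compensating the estimate.} Let $v_2\in\cD$ solve $\cB_-(v_2,w)=\int_\Omega f_1E_-w$ for all $w\in\cD$. Put
\[
u_1=E_+L_-v_2,\qquad U=4|x\cdot\nu|E_-^{-1}\partial_\nu v_2\big|_{\Gamma_+}.
\]
Writing $\psi=E_-w$ and using $E_+E_-=m^{-1}$, the equation for $v_2$ becomes
\[
\int_\Omega u_1(s-\Delta)\psi+\int_{\Gamma_+}U\partial_\nu\psi=\int_\Omega f_1\psi\qquad(\psi\in\cD).
\]
This says that $u_1=Gf_1+DU$. Moreover $[v_2]\le C\tau^{-1/2}\|E_-f_1\|\le C\tau^{-3/2}\|E_+^{-1}f_1\|$, so
\begin{equation}\label{ctr}
\|u_1\|_s\le C\tau^{-1}\|f_1\|_s .
\end{equation}

Define $Q_0$ as the composition $y\mapsto f_1\mapsto U$. Its bound follows from Lemma~\ref{coer} and $|E_\pm|+|E_\pm^{-1}|\le Ce^{C\tau}$. Finally $K_0f=G(f-f_1)+u_1$, and \eqref{obs} and \eqref{ctr} finish the proof.
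\end{proof}

The function $Q_0$ may grow too fast to be realized. The next lemma allows us to switch it off at high frequencies.

\begin{lemma}\label{high}
For fixed $\rho$, the operator norms of $G(i\omega)$ with respect to $\|\cdot\|$ and to $\|\cdot\|_{i\omega}$ tend to zero as $|\omega|\to\infty$.
\end{lemma}

\begin{proof}
The first norm is at most $1/|\omega|$. For the second, let $k=\sqrt{|\omega|/2}-1\ge0$. Since $|m/r-s^{1/2}|\le\rho/r$, the difference $\Re\phi(r,i\omega)-k(r-r_*)$ is bounded uniformly in $\omega$. So we may use the weight $e^{-kr}$. For $v=e^{-kr}Gf$, integration by parts gives
\[
\int_\Omega e^{-kr}f\bar v=\|\nabla v\|^2+(i\omega-k^2)\|v\|^2+2ik\Im\int_\Omega v\,\partial_r\bar v .
\]
The real part plus $\operatorname{sgn}\omega$ times the imaginary part is at least $(|\omega|-2k^2)\|v\|^2=(4k+2)\|v\|^2$. Hence $\|v\|\le\sqrt2\,(4k+2)^{-1}\|e^{-kr}f\|$.
\end{proof}

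For $f\in L^2(\Omega\times\R)$ with unitary Fourier transform $\hat f$ in time, set
\[
\|f\|_\phi^2=\int_\R\|\hat f(\cdot,\omega)\|_{i\omega}^2\,d\omega\in[0,\infty].
\]
The regularity of $a$ enters through the following lemma.

\begin{lemma}\label{mult}
Let $R>d/\sqrt8$ and let $a$ satisfy \eqref{class} for all $t\in\R$. Then $\|af\|_\phi\le C_1M\|f\|_\phi$, where $C_1\ge1$ depends only on $R$ and $d$, and not on $\rho$.
\end{lemma}

\begin{proof}
For $c\ge0$ we have $2\big(\Re(i\omega+c)^{1/2}\big)^2=(\omega^2+c^2)^{1/2}+c$, which is $1$-Lipschitz in $\omega$. As $|r-r_*|\le d/2$, it follows that
\begin{equation}\label{holder}
|\Re\phi(r,i\omega)-\Re\phi(r,i\omega')|\le\frac d{\sqrt8}\,|\omega-\omega'|^{1/2}.
\end{equation}
Fix $x$. Let $D_t=-i\partial_t$, and let $\Pi_j$ be the projection of $L^2(\R)$ onto the frequencies in $[j,j+1)$. For fixed $j,l$, the operators $Y_k=\Pi_j(D_t^ka)\Pi_l$ satisfy
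\[
Y_{k+1}=D_tY_k-Y_kD_t=(j-l)Y_k+(D_t-j-\tfrac12)Y_k-Y_k(D_t-l-\tfrac12).
\]
So $\|Y_{k+1}\|\ge\xi\|Y_k\|$ with $\xi=\max(|j-l|-1,0)$, and therefore $\xi^k\|Y_0\|\le M(2k)!R^{-2k}$. Choose $R_1$ with $d/\sqrt8<R_1<R$. Multiplying by $R_1^{2k}/(2k)!$ and summing over $k$ gives $\cosh(R_1\sqrt\xi)\|Y_0\|\le CM$, so that
\[
\|\Pi_ja\Pi_l\|\le CMe^{-R_1|j-l|^{1/2}} .
\]
By \eqref{holder}, the weighted norm of $f(x,\cdot)$ is equivalent to the $\ell^2$ norm of the sequence $e^{-\Re\phi(r,ij)}\|\Pi_jf(x,\cdot)\|$, with constants depending only on $d$. The sequence for $af$ is dominated by the convolution of the sequence for $f$ with $CMe^{-(R_1-d/\sqrt8)|j|^{1/2}}$, which is summable. Apply Young's inequality and integrate in $x$.
\end{proof}

For a controller, let $K(s)f$ denote the first component of $(s-\cA)^{-1}(f,0)$.

\begin{lemma}\label{real}
Let $Q_1(s):L^2(\Gamma_-)\to L^2(\Gamma_+)$ be real and holomorphic on $\C_+$, with $\|Q_1(s)\|=O(|s|^{-2})$. For every $\eta>0$ there is a controller, with $g$ supported in $\Gamma_+$ and $h$ in $\Gamma_-$, such that $e^{t\cA}$ is exponentially stable and $\|K-G-DQ_1F\|\le\eta$ on $\C_+$.
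\end{lemma}

\begin{proof}
Take real orthonormal bases of $L^2(\Gamma_\pm)$ in $C_0^\infty(\Gamma_\pm)$, and let $\pi_\pm$ project onto finitely many of their first elements. As more elements are included, $D\pi_+\to D$ and $\pi_-F\to F$ in norm, locally uniformly in $s$, by compactness. Since $Q_1$ vanishes at infinity, we can fix $\pi_\pm$ so that $Q_2=\pi_+Q_1\pi_-$ satisfies $\|D(Q_2-Q_1)F\|\le\eta/2$ on $\C_+$.

We regard $Q_2$ and $\Lambda(s)=\pi_-\partial_\nu D(s)\pi_+$ as matrices. From $D(s)=D(0)-sG(s)D(0)$ we see that $\Lambda$ is real, holomorphic and $O(1+|s|)$.

A real holomorphic matrix function on $\C_+$ that vanishes at infinity is a uniform limit of real strictly proper rational functions whose only pole is $-1$. This is polynomial approximation in the disc variable $(s-1)/(s+1)$. Choose such functions $Q$ and $Y$ with $(s+1)(Q-Q_2)$ and $Y-Q_2\Lambda$ uniformly small. Then $Y-Q\Lambda$ is uniformly small too. Realize the law $U=Qy-YU$ as
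\[
\dot z=A_0z+B_1y+B_2U,\qquad U=B_3z,
\]
with real matrices and with $-1$ the only eigenvalue of $A_0$. Taking $y=\pi_-\partial_\nu u$ and $u|_{\partial\Omega}=U$ gives a controller with the required supports.

Let $s\in\C_+$ and $(s-\cA)(u,z)=(f,0)$. Then $u=Gf+DU$ and $y=\pi_-Ff+\Lambda U$, so
\[
U=(I+Y-Q\Lambda)^{-1}Q\,\pi_-Ff .
\]
If $f=0$, then $U$, $u$, $y$ and $z$ vanish. Thus $\cA$ has no spectrum in $\C_+$, and its analytic semigroup is exponentially stable. The same formula shows that $K$ is within $\eta/2$ of $G+DQ_2F$ if the approximations are close enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
It suffices to prove the theorem with $\lambda=0$. Indeed, if $(A,g,h)$ works for $\cG(M+\lambda,R)$ with rate zero, then $(A-\lambda I,g,h)$ works for $\cG(M,R)$ with rate $\lambda$, as one sees by multiplying the solution by $e^{\lambda t}$.

Fix a function $\chi(t)$ of Gevrey order $3/2$, with $0\le\chi\le1$, equal to $0$ for $t\le1/2$ and to $1$ for $t\ge1$. If $a_0\in\cG(M,R)$, then $a_1=\chi a_0$ satisfies \eqref{class} on the whole line, with $M$ replaced by
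\[
M_1=M\sum_j\|\chi^{(j)}\|_\infty\frac{R^{2j}}{(2j)!}<\infty .
\]
This follows from Leibniz' rule and $\binom kj\le\binom{2k}{2j}$.

Put $\epsilon=1/(4C_1M_1)$ and fix $\rho\ge\rho_0$ with $C_0/\rho\le\epsilon$. For $\delta>0$ let $\theta(s)=\exp(-\delta(s+1)^{3/4})$ and $Q_1=\theta Q_0$. Then
\[
K_1:=G+DQ_1F=J+J',\qquad J=(1-\theta)G,\quad J'=\theta K_0 .
\]
We view these functions, at $s=i\omega$, as Fourier multipliers on $L^2(\Omega\times\R)$. We have $|\theta|\le1$, and $\theta\to1$ locally uniformly as $\delta\to0$. By Lemma~\ref{high} we can fix $\delta$ so that $J$ has norm at most $\epsilon$ for both $\|\cdot\|$ and $\|\cdot\|_\phi$. By Lemma~\ref{ideal}, $J'$ has norm at most $\epsilon$ for $\|\cdot\|_\phi$. Also $\theta$ decays on $\C_+$ faster than $e^{-C|s|^{1/2}}$ for every $C$. Hence $J'$ is bounded from either of the two norms to either, say by $C_2$, and Lemma~\ref{real} applies to $Q_1$.

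Expand $(K_1a_1)^k$ into $2^k$ products of the factors $Ja_1$ and $J'a_1$. In each product use $\|\cdot\|_\phi$ between the first and the last occurrence of $J'$, and $\|\cdot\|$ elsewhere. Lemma~\ref{mult} then gives, in the \emph{unweighted} operator norm,
\[
\|(K_1a_1)^k\|\le(1+C_2/\epsilon)^2(2\epsilon C_1M_1)^k=(1+C_2/\epsilon)^22^{-k}.
\]
Fix $k$ for which the right side is at most $1/4$. There is then $\varepsilon>0$, independent of $a_0$, such that
\begin{equation}\label{half}
\|(K(a_1+b))^k\|\le\tfrac12\quad\text{whenever }\|K-K_1\|\le\varepsilon,\ \|b\|_\infty\le\varepsilon .
\end{equation}
Take the controller of Lemma~\ref{real} with $\eta=\varepsilon$. Its multiplier $K$ is convolution with a block of $e^{t\cA}$, so it is causal.

Let $(u,z)$ solve \eqref{loop} with $a=a_0+b$, and extend $u$ by zero to $t<0$. By \eqref{mild}, $u=u_*+K((a_1+b)u)$, where $u_*$ is the first component of $e^{t\cA}(u^0,z^0)$ plus $K((1-\chi)a_0u)$. Put $I_0=\|u^0\|+|z^0|$. Gronwall's inequality on $[0,1]$ gives $\|u_*\|_{L^2(\Omega\times(0,\infty))}\le CI_0$. Iterating the equation $k$ times, and using causality and \eqref{half}, we get
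\[
\|u\|_{L^2(\Omega\times(0,T))}\le CI_0+\tfrac12\|u\|_{L^2(\Omega\times(0,T))}\qquad\text{for every }T .
\]
So $au$ has norm at most $CI_0$ in $L^2(\Omega\times(0,\infty))$, and \eqref{mild} gives \eqref{decay} with $\lambda=0$.

The compatible $H^1$ data form the interpolation space halfway between the state space and the domain of $\cA$, as one sees in the variables $(u-g\cdot z,z)$. The semigroup is bounded on this space, and maps the state space into it with norm at most $Ct^{-1/2}e^{-ct}$. So \eqref{mild} and \eqref{decay} give the $H^1$ estimate.

To exchange $\Gamma_+$ and $\Gamma_-$, exchange the subscripts $+$ and $-$ throughout, and use the weights $e^{\phi}$ and $e^{kr}$ in place of $e^{-\phi}$ and $e^{-kr}$. Lemma~\ref{coer} covers both signs, and nothing else changes.
\end{proof}

\section{The Critical Radius}\label{crit}

We now consider the rod
\begin{equation}\label{rod}
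\left\{\begin{array}{l}
u_t=u_{xx}+a(x,t)u\quad\text{in }(0,1),\\[2pt]
u(0,t)=0,\qquad u(1,t)=g\cdot z(t),\\[2pt]
\dot z=Az+h\,u_x(0,t),
\end{array}\right.
\end{equation}
with $g,h\in\R^N$. Up to the sign of $h$, this is \eqref{loop} with the exterior point $x=-1$ and $d=1$. So Theorem~\ref{main} applies when $R>1/\sqrt8$. This number cannot be lowered.

\begin{theorem}\label{neg}
Let $0<R<1/\sqrt8$. There is $M$, depending only on $R$, such that for every controller $(A,g,h)$, of any dimension, there is $a\in\cG(M,R)$ for which some solution $(u,z)$ of \eqref{rod} does not tend to zero. One can take
\begin{equation}\label{form}
a(x,t)=a_0(x)+a_1(x)\cos\gamma t+a_2(x)\sin\gamma t,\qquad a_j\in C^\infty[0,1].
\end{equation}
\end{theorem}

The idea is as follows. A controller for a very unstable rod must still be active at some high frequency $B$. To act at that frequency it amplifies a source near the sensor by about $e^{\sqrt{B/2}}$ at the actuator. A coefficient of amplitude $\epsilon$ converts this response to a low frequency, which diffuses back with comparatively little loss, and then converts it to the frequency $B$ again. The gain of this loop is about $\epsilon^2e^{\sqrt{B/2}}$, while \eqref{class} allows $\epsilon\approx e^{-R\sqrt B}$.

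Let $\alpha\ge12$ be a large constant and $M=\alpha+4$. Throughout the section we assume, for a contradiction, that some controller makes all solutions tend to zero for every $a\in\cG(M,R)$ of the form \eqref{form}. The same is then true of complex solutions. The letter $C$ now denotes absolute constants.

Put $\mu=(s-\alpha)^{1/2}$ and
\[
\varphi(x)=\frac{\sinh\mu x}{\mu},\qquad W=\frac{\sinh\mu}{\mu},\qquad \ell(f)=\int_0^1\varphi(1-\xi)f(\xi)\,d\xi,
\]
\[
Vf(x)=-\int_0^x\frac{\sinh\mu(x-\xi)}{\mu}f(\xi)\,d\xi .
\]
These are entire in $s$. The resolvent equation of \eqref{rod} with $a=\alpha$ and right side $(f,0)$ is equivalent to
\[
u=y\varphi+Vf,\qquad
\begin{pmatrix}W&-g^{\top}\\-h&s-A\end{pmatrix}\begin{pmatrix}y\\z\end{pmatrix}=\begin{pmatrix}\ell(f)\\0\end{pmatrix}.
\]
The determinant $\Xi(s)$ of this matrix has no zero in $\C_+$, by our assumption for $a=\alpha$. So the sensitivity function
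\[
S(s)=\frac{W\det(s-A)}{\Xi(s)}=\Big(1-\frac{g^\top(s-A)^{-1}h}{W}\Big)^{-1}
\]
is real and holomorphic on $\C_+$. It vanishes at the positive numbers $s_j=\alpha-j^2\pi^2$, $j\ge1$, and $S-1$ decays on $\C_+$ faster than any power of $|s|$. By Cramer's rule, for $s=i\omega\ne0$ the closed-loop map $f\mapsto u$ is
\[
K=V+S\,T,\qquad Tf=\varphi\,\ell(f)/W .
\]
With $\kappa=\Re\mu>0$ we have $|\sinh\mu|\ge\sinh\kappa$, so the kernels satisfy
\begin{equation}\label{ker}
|V(x,\xi)|\le\frac{e^{\kappa(x-\xi)}}{|\mu|},\qquad |T(x,\xi)|\le\Big(2+\frac1\kappa\Big)\frac{e^{\kappa(x-\xi)}}{|\mu|}.
\end{equation}
Thus for the norm $|f|_\omega=\|e^{-\kappa(x-1/2)}f\|$, the operators $V$ and $T$ have norms at most $1$ and $2+1/\kappa$.

We use twice the following fact about bounded operators $V,T,b$ with $T$ of rank one. If $I-Vb$ is invertible and
\begin{equation}\label{trace}
S\,\tr\big(Tb(I-Vb)^{-1}\big)=1,
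\end{equation}
then $u=(V+ST)bu$ has a nonzero solution, namely $(I-Vb)^{-1}$ applied to a vector spanning the range of $T$. Note also that $|\tr(TY)|\le\|T\|\|Y\|$ for every bounded $Y$.

\begin{lemma}\label{apriori}
For $\omega\ne0$ we have $|S(i\omega)|\le Z^C$, where $Z=\alpha+|\omega|+|\omega|^{-1}$.
\end{lemma}

\begin{proof}
We have $|\mu|^2\le Z$ and $\kappa\ge|\omega|/(2|\mu|)$, so $T$ has norm at most $Z^2$. For a function $b(x)$, $\tr(Tb)=\int_0^1b\psi$, where $\psi(x)=\varphi(x)\varphi(1-x)/W$. Here
\[
\psi'(x)=\frac{\sinh\mu(1-2x)}{\sinh\mu},\qquad \psi'''=4\mu^2\psi',\qquad|\psi''|\le2|\mu|\coth\kappa\le6Z^2 .
\]
Rescale a fixed bump function to obtain $\eta\in C_0^\infty(0,Z^{-3})$ with $\eta\ge0$ and $\int\eta=1$. Then $|\int\eta\psi'|\ge1/2$. The function $p_0=\eta'''-4\bar\mu^2\eta'$ satisfies
\[
\int p_0\bar\psi=0,\qquad\int p_0\psi=-8i\omega\int\eta\psi' .
\]
Hence the real function $b_\zeta=2\Re\big(\zeta p_0/\int p_0\psi\big)$, $\zeta\in\C$, has $\tr(Tb_\zeta)=\zeta$ and $\|b_\zeta\|_\infty\le Z^C|\zeta|$. The other terms of the Neumann series are at least quadratic in $b_\zeta$. So there is $\varrho=Z^{-C}$ such that, for $|\zeta|\le\varrho$,
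\[
\|b_\zeta\|_\infty\le\tfrac12,\qquad\big|\tr\big(Tb_\zeta(I-Vb_\zeta)^{-1}\big)-\zeta\big|\le\varrho/2 .
\]
By Brouwer's theorem this trace takes every value of modulus at most $\varrho/2$. If $|S(i\omega)|\ge2/\varrho$, then \eqref{trace} holds for some $\zeta$. System \eqref{rod} with $a=\alpha+b_\zeta$ then has the eigenvalue $i\omega$, contrary to our assumption.
\end{proof}

\begin{lemma}\label{freq}
Let $0<\delta<1$. If $\alpha$ exceeds an absolute constant, there are $B\ge\alpha^{4/3}$ and $\omega_0\in[\delta B/2,\delta B]$ such that
\[
|S(iB)-1|=B^{-2},\qquad|S(i\omega_0)|\ge B^{-C/\delta},\qquad|S(i\omega)|\le B^C\ \text{ for }|\omega|\ge1 .
\]
\end{lemma}

\begin{proof}
The function $S_1=S\prod_j(s+s_j)/(s-s_j)$ is bounded and holomorphic on $\C_+$. Hence for $\sigma>0$,
\[
\log|S_1(\sigma)|\le\frac2\pi\int_0^\infty\frac{\sigma\log|S(i\omega)|}{\sigma^2+\omega^2}\,d\omega .
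\]
Multiplying by $\sigma$ and letting $\sigma\to\infty$ gives Bode's inequality
\begin{equation}\label{bode}
\int_0^\infty\log|S(i\omega)|\,d\omega\ge\pi\sum_js_j\ge\alpha^{3/2}/C .
\end{equation}
Let $B$ be the least number $\ge1$ such that $|S(i\omega)-1|\le\omega^{-2}$ for all $\omega\ge B$. By Lemma~\ref{apriori},
\[
\int_0^\infty\log^+|S(i\omega)|\,d\omega\le CB\log(\alpha+B).
\]
With \eqref{bode} this forces $B\ge\alpha^{4/3}$ for large $\alpha$. The first assertion then follows from the minimality of $B$, and the third from Lemma~\ref{apriori} and the definition of $B$. By \eqref{bode}, the integral of the negative part of $\log|S(i\omega)|$ is also at most $CB\log B$. Averaging over $[\delta B/2,\delta B]$ gives $\omega_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{neg}]
Since $\sqrt2R<1/2$, we can fix $\delta>0$ with
\[
\sqrt\delta\le\min\big(\tfrac1{200},\ \tfrac12-\sqrt2R\big).
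\]
Take $B$ and $\omega_0$ from Lemma~\ref{freq}, and put
\[
\Theta=\sqrt{B/2},\qquad\gamma=B-\omega_0,\qquad\omega_k=\omega_0+k\gamma\quad(k\in\mathbb Z).
\]
Thus $\omega_1=B$ and $\omega_{-1}=-(B-2\omega_0)$. In this proof a subscript $k$ on $\kappa,\varphi,W,S,V,T,K$ means the value at $s=i\omega_k$. The symbols $o(\cdot)$ refer to $\alpha\to\infty$ and are uniform in the controller. All inequalities below hold once $\alpha$ exceeds a number depending only on $\delta$.

We have $|\kappa_k-\sqrt{|\omega_k|/2}|\le\alpha|\omega_k|^{-1/2}=o(\Theta)$, uniformly in $k$. It follows that $1\le\kappa_0<\kappa_{-1}<\kappa_1$, that
\begin{equation}\label{kap}
\kappa_0\le(\sqrt\delta+o(1))\Theta,\quad\kappa_1=(1+o(1))\Theta,\quad\kappa_{-1}\le(1-\tfrac\delta2+o(1))\Theta,
\end{equation}
and, since $\sqrt{2-2\delta}-\sqrt{1-2\delta}<1/2$, that
\begin{equation}\label{step}
|\kappa_{k+1}-\kappa_k|\le\Theta/2\qquad(k\ne-1,0).
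\end{equation}

\emph{The coefficient.} Fix a nonzero $p_*\in C_0^\infty(0,1)$ with $0\le p_*\le1$. Let $p(x)=p_*(Bx)$, $q(x)=p(1-x)$ and $\epsilon=e^{-(1/2-\sqrt\delta)\Theta}$. For $|\zeta|\le1$ put
\[
b(x,t)=2\epsilon p(x)\cos\gamma t+2\epsilon q(x)\Re(\zeta e^{-i\gamma t}).
\]
Then $|\partial_t^kb|\le4\epsilon B^k$, and $(R^2B)^k/(2k)!\le e^{\sqrt2R\Theta}\le1/\epsilon$. So $a=\alpha+b$ belongs to $\cG(M,R)$ and has the form \eqref{form}.

We seek a solution $u=\sum_ku_k(x)e^{i\omega_kt}$. The equations are
\begin{equation}\label{hill}
u_k=K_k(\bb u)_k,\qquad(\bb u)_k=\epsilon(p+\bar\zeta q)u_{k-1}+\epsilon(p+\zeta q)u_{k+1}.
\end{equation}
We work in the Hilbert space with norm $(\sum_k|u_k|_{\omega_k}^2)^{1/2}$. Let $\bV$ be the diagonal operator with entries $K_k$ for $k\ne0$ and $V_0$ for $k=0$. Let $\bT$ act as $T_0$ in the slot $k=0$ and as zero elsewhere. Then \eqref{hill} reads $u=(\bV+S_0\bT)\bb u$. By \eqref{ker} and Lemma~\ref{freq}, $\|\bV\|\le B^C$ and $\|\bT\|\le3$.

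\emph{The dominant loop.} Let $\bb_\uparrow$ consist of the two terms of $\bb$ that contain $p$ and lead from slot $0$ to the slots $\pm1$. Let $\bb_\downarrow$ consist of the two terms that contain $q$ and lead from the slots $\pm1$ to slot $0$. Write $\bb_0=\bb_\uparrow+\bb_\downarrow$ and $\bb_1=\bb-\bb_0$.

Passing from slot $k$ to slot $k'$ changes the weight by the factor $e^{(\kappa_{k'}-\kappa_k)(1/2-x)}$. For the terms of $\bb_0$ this factor is at most $e^{\kappa_1/2}$. For the terms of $\bb_1$ that involve slot $0$ it is at most $1$ on the relevant support. For all other terms it is at most $e^{\Theta/4}$, by \eqref{step}. Therefore
\[
\|\bb_0\|\le e^{2\sqrt\delta\,\Theta},\qquad\|\bb_1\|\le4\epsilon e^{\Theta/4}\le e^{-\Theta/5}.
\]
Inspection of the slots shows that $\bb_\uparrow\bV\bb_\uparrow=\bb_\downarrow\bV\bb_\downarrow=0$. Also $\bb_\uparrow\bV\bb_\downarrow=0$, because $V_0$ is a Volterra operator and so $pV_0q=0$. Hence $(\bV\bb_0)^3=0$, and
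\[
\|(I-\bV\bb_0)^{-1}\|\le e^{5\sqrt\delta\,\Theta},\qquad\bb_0(I-\bV\bb_0)^{-1}=\bb_0+\bb_\downarrow\bV\bb_\uparrow .
\]
It follows that $I-\bV\bb$ is invertible, and the resolvent identity gives
\[
\|\bb(I-\bV\bb)^{-1}-\bb_0-\bb_\downarrow\bV\bb_\uparrow\|\le e^{(13\sqrt\delta-1/5)\Theta}\le e^{-\Theta/8}.
\]
Since $\tr(\bT\bb_0)=0$ and $|S_0|\le B^C$, we obtain, uniformly for $|\zeta|\le1$,
\[
\Phi(\zeta):=S_0\tr\big(\bT\bb(I-\bV\bb)^{-1}\big)=c_+\zeta+c_-\bar\zeta+o(1),
\]
where $c_\pm=\epsilon^2S_0\tr(T_0\,qK_{\pm1}p)$.

For $\xi<x$, the addition formulas show that the kernel of $K$ is
\begin{equation}\label{Kker}
K(x,\xi)=\frac{(S-1)\varphi(x)\varphi(1-\xi)+\varphi(\xi)\varphi(1-x)}{W}.
\end{equation}
Thus
\[
c_\pm=\frac{\epsilon^2S_0}{W_0W_{\pm1}}\big((S_{\pm1}-1)I_\pm^2+J_\pm^2\big),
\]
where $I_\pm=\int p(\xi)\varphi_0(\xi)\varphi_{\pm1}(1-\xi)\,d\xi$ and $J_\pm=\int p\,\varphi_0\varphi_{\pm1}$. On the support of $p$ we have $\xi\le1/B$, so $\varphi_0(\xi)=(1+o(1))\xi$ and $\varphi_{\pm1}(1-\xi)=(1+o(1))\varphi_{\pm1}(1)$. Hence $|I_\pm|=e^{\kappa_{\pm1}+o(\Theta)}$, while $|J_\pm|\le1$. Also $|W_k|=e^{\kappa_k+o(\Theta)}$ for $|k|\le1$. By Lemma~\ref{freq}, $|S_0|$ and $|S_1-1|$ equal $e^{o(\Theta)}$, and $|S_{-1}-1|\le e^{o(\Theta)}$. Consequently
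\[
|c_+|=\epsilon^2e^{\kappa_1-\kappa_0+o(\Theta)},\qquad|c_-|\le\epsilon^2e^{\kappa_{-1}-\kappa_0+o(\Theta)} .
\]
By \eqref{kap}, $|c_+|\ge e^{(\sqrt\delta+o(1))\Theta}\to\infty$ and $c_-/c_+\to0$. Fix $\alpha$, depending only on $\delta$, so large that the continuous map $\zeta\mapsto\zeta-(\Phi(\zeta)-1)/c_+$ sends the closed unit disc into itself. At a fixed point $\Phi(\zeta)=1$, so by \eqref{trace} system \eqref{hill} has a nonzero solution.

\emph{Convergence.} This solution satisfies $\|u_k\|=O(e^{\kappa_k/2})$, and $\kappa_k=O(|k|^{1/2})$ as $|k|\to\infty$. The unweighted norm of $K_k$ tends to zero, since $K$ is a block of the resolvent of an analytic semigroup. So there is $k_0$ such that $\|u_k\|\le\frac12\max(\|u_{k-1}\|,\|u_{k+1}\|)$ for $|k|\ge k_0$. Iterating,
\[
\|u_k\|\le2^{k_0-|k|}\max_{|j|\le2|k|}\|u_j\| ,
\]
and $\|u_k\|$ decays exponentially. Let $(u_k,z_k)$ be the resolvent at $i\omega_k$ applied to $((\bb u)_k,0)$. These pairs decay exponentially in $H^2\times\C^N$. Hence $\sum_k(u_k,z_k)e^{i\omega_kt}$ is a nonzero solution of \eqref{rod} with $a=\alpha+b$. Its norm is periodic in $t$, which contradicts our assumption.
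\end{proof}

\section{Neumann Boundary Conditions}\label{neum}

Now let the left end of the rod be insulated. We measure the temperature there and control the heat flux at the right end:
\begin{equation}\label{nrod}
\left\{\begin{array}{l}
u_t=u_{xx}+a(x,t)u\quad\text{in }(0,1),\\[2pt]
u_x(0,t)=0,\qquad u_x(1,t)=g\cdot z(t),\\[2pt]
\dot z=Az+h\,u(0,t).
\end{array}\right.
\end{equation}

\begin{theorem}
If $R>1/\sqrt8$, then for all $M,\lambda>0$ there are a controller and constants $C,\varepsilon>0$ such that \eqref{nrod} satisfies \eqref{decay}, in $L^2$ and in $H^1$, for every $a$ within $\varepsilon$ of an element of $\cG(M,R)$ in $L^\infty$. If $0<R<1/\sqrt8$, then Theorem~\ref{neg} holds for \eqref{nrod}.
\end{theorem}

\begin{proof}
The semigroup is obtained as in Section~\ref{dir}, using the variable $u-\frac12x^2g\cdot z$ and the Neumann Laplacian. The interpolation space is now all of $H^1\times\C^N$. In Section~\ref{crit} take
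\[
\varphi(x)=\cosh\mu x,\qquad W=\mu\sinh\mu,
\]
and keep the definitions of $\ell$, $V$ and $T$. The solutions of $\mu^2u-u''=f$ with $u'(0)=0$ are $u=y\varphi+Vf$, and they satisfy $u(0)=y$ and $u'(1)=yW-\ell(f)$. So the formulas for $S$ and $K$ are unchanged. The function $W$ still vanishes at the $s_j$, and \eqref{ker} and \eqref{Kker} still hold. The only differences are that $\psi'$ changes sign and that $\varphi_0=1+o(1)$ on the support of $p$. Neither affects any estimate, so the second assertion follows.

For the first assertion, write the equation as $u_t=u_{xx}-u+(a+1)u$ and take $\mu=(s+1)^{1/2}$. The resolvent, the measurement and the response to the control are
\[
G=V+T,\qquad Ff=\ell(f)/W,\qquad DU=U\varphi/W,
\]
and $\Lambda=1/W$. All four are holomorphic and bounded on $\C_+$. Put $\phi=(\mu^2+\rho^2)^{1/2}(x-\frac12)$, which satisfies \eqref{holder} with $d=1$. The choice $Q_0=-W$ gives $K_0=V$. By \eqref{ker}, its norm for $\|\cdot\|_s$ is at most
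\[
|\mu|^{-1}\int_0^1e^{-\sigma\xi}\,d\xi,\qquad\sigma=\Re\big((\mu^2+\rho^2)^{1/2}-\mu\big)\ge0 .
\]
We have $|\mu|\ge1$, and either $|\mu|\ge\rho/2$ or $\sigma\ge\rho/2$. So this norm is at most $2/\rho$, which replaces Lemma~\ref{ideal}. Since $\sigma\le\rho$, \eqref{ker} also shows that the weighted norm of $G(i\omega)$ is $O(1/|\mu|)$ for fixed $\rho$. Its unweighted norm is again at most $1/|\omega|$, so Lemma~\ref{high} holds. Lemmas~\ref{mult} and~\ref{real} (with $\pi_\pm=1$) and the proof of Theorem~\ref{main} now apply to the coefficient $a+1$.
\end{proof}

\section{Remarks}\label{rem}

For the rod, the same controller locally stabilizes the nonlinear equation $u_t=u_{xx}+a(x,t,u)u$ proposed in \cite{jia}, without any kernel. Suppose that $a(\cdot,\cdot,0)\in\cG(M,R)$ with $R>1/\sqrt8$, and that $a$ is measurable and $L$-Lipschitz in $u$ for $|u|\le1$. Truncate the third argument of $a$ at the level $\eta=\min(1,\varepsilon/L)$. The truncated equation is globally Lipschitz, and along any solution its coefficient is within $\varepsilon$ of $a(\cdot,\cdot,0)$. So the $H^1$ form of \eqref{decay} holds. For small compatible $H^1$ data this keeps $|u|\le\eta$, and the truncation is never active.

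If $\Omega$ is strictly convex, $\Gamma_-$ shrinks to a point as the exterior point approaches a given boundary point. In that case either the actuators or the sensors in Theorem~\ref{main} can be confined to an arbitrarily small prescribed patch.

The coefficients \eqref{form} are entire in $t$, so each of them meets the hypothesis of \cite{jia}. Theorem~\ref{neg} therefore expresses a limit on what one time-invariant controller can do without knowing the coefficient. It says nothing about nonlinear or time-varying laws.

We have not estimated the dimension of the controller or the constant in \eqref{decay}. It would also be interesting to decide the case $R=1/\sqrt8$, and to know whether $d/\sqrt8$ is the critical radius when $n\ge2$.

\end{document}
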